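# Weight Tying from Shrinkage Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning with shrinkage replaces hand-designed task embeddings by independent Gaussian priors on the weights of a network. An embedding moves many weights together, whereas independent priors appear to provide no such coupling. Here, we determine what shrinkage can express in deep linear networks without shared weights. If only one layer adapts, or if the network is linearized, then the best achievable risk, measured in effective parameters, converges to the border rank of the task subspace. Tasks that apply an unknown $n\times n$ matrix at $n$ positions therefore cost $n^{\omega+o(1)}$ parameters, where $\omega$ is the exponent of matrix multiplication. In contrast, exact MAP adaptation of all layers is universal up to a single direction. By choosing the depth, the widths, the prior mean and one variance, it approximates any coercive lower semicontinuous penalty on all but one entry of the end-to-end matrix. As a result, it comes within one parameter of the Bayes risk for every Gaussian task distribution and every sample size.

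## 1 Introduction

Related tasks often differ in only a few degrees of freedom, each of which acts in many parts of a model. The usual way to exploit this is to build the coupling into the architecture, through shared weights or a task embedding. For a linear predictor, this means writing the weight matrix as $W_0+\sum_{i=1}^r z_iB_i$ and adapting only the $r$ numbers $z_i$.

Chen et al. [1] propose to learn the task-specific structure instead. They give each module of a network an isotropic Gaussian prior, adapt to a task by maximum a posteriori (MAP) estimation, and fit the prior means and variances on validation data. In their speech experiments, this replaces the speaker embedding altogether. Their prior, however, makes all weights independent. This raises a basic question: *can shrinkage do the work of an embedding, and at what statistical cost?*

In this paper, we answer this question for linear networks of arbitrary depth and width. There is an apparent obstacle. Changing one weight changes the end-to-end matrix by a matrix of rank at most one, while the directions $B_i$ may have full rank. We compute the price of this obstacle exactly when adaptation is affine, which includes the single adapted layer that [1] finds sufficient in its image experiments. The price is the border rank of the tensor with slices $B_1,\dots,B_r$.

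We then show that the obstacle disappears when many layers adapt jointly. The prior mean can make one entry of the predictor so wrong that the data force a large correction, and the cheapest corrections can be made to encode any chosen set of predictors. By giving up control of that entry, we obtain an essentially arbitrary penalty on all the others.

In summary, tasks that need $r$ parameters with a hand-designed embedding need their border rank under affine shrinkage, and at most $r+1$ under exact shrinkage. These results concern expressivity. They make no claim that gradient descent finds the networks we construct.

### 1.1 Related Work

The MAP adaptation of [1] extends biased regularization [2] and iMAML [3]. Finn and Levine [4] prove that one gradient step on a sufficiently deep ReLU network can approximate any learning algorithm. Their construction uses the gradient step to pass the data to a nonlinear network, and does not address adaptation to a minimizer. Our networks have no nonlinearities, and one sequence of networks serves all sample sizes and admissible losses.

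Saunshi et al. [5] show that two-layer linear networks can meta-learn a one-dimensional task subspace, and also analyze the training dynamics. Their output is scalar, so every direction has rank one and the question studied here does not arise. For vector outputs, Zhou et al. [6] observe that MAML on a fully connected layer fails on convolutional tasks, and remedy this with a learned weight-sharing matrix. Theorem 1 quantifies the corresponding limitation of shrinkage. Theorem 2 shows that depth can in principle replace the sharing matrix.

The closest work to Theorem 2 is that of Dai et al. [7]. They ask which regularizers a linear architecture can induce under weight decay toward zero, and treat families such as $\ell_p$ quasi-norms, group quasi-norms and the elastic net. With a zero center, the penalty induced by a product of matrices is homogeneous. We show that a free center gives essentially all penalties, in the limit of large networks and up to one direction.

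Finally, we use several known ideas. The link between network size and tensor rank underlies work on learning Strassen's algorithm [8, 9]. Our lower bound uses standard identities for determinantal point processes [10], whose connection to ridge regression appears in [11]. Corollary 1 uses Gribonval's observation [12] that a posterior mean under Gaussian noise is a penalized least squares estimator. To our knowledge, neither the border-rank law nor the universality theorem has appeared before.

## 2 Shrinkage in Deep Linear Networks

A *network* is a product $\mu(\theta)=\theta^{(L)}\cdots\theta^{(1)}\in\mathbb R^{k\times d}$ of matrices whose entries are separate weights. The depth and hidden widths are arbitrary. Matrices carry the Frobenius inner product and norm.

Following [1], the weights are partitioned into modules, and module $m$ has prior $\mathcal N(\phi_m,\sigma_m^2I)$. Given a training loss $\ell$, the *adapted matrix* is $\hat W=\mu(\hat\theta)$, where

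$$
\hat\theta\in\arg\min_\theta\ \ell(\mu(\theta))+c(\theta),\qquad c(\theta)=\sum_m\frac{\|\theta_m-\phi_m\|^2}{2\sigma_m^2}. \tag{1}
$$

A module with $\sigma_m=0$ is frozen.

To measure performance, we use the Gaussian observation model of [1, Appendix C] with unit noise. A task is a matrix $W$ drawn from a distribution $\pi$ with finite second moment. We observe $N$ copies of $W$, each corrupted by independent standard normal noise in every entry. Writing $Z$ for their average, the training loss is $\ell(V)=\frac N2\|Z-V\|^2$ up to a constant. Multi-output regression with fixed inputs satisfying $\sum_nx_nx_n^\top=NI$ gives the same problem.

The *risk* of a learner is

$$
R=N\,\mathbb E\|\hat W-W\|^2 .
$$

This is $2N$ times the excess validation loss per observation, so minimizing it is the population meta-objective of [1]. We write $R_N^*(\pi)$ for the Bayes risk.

Let $C\ne0$ be the covariance operator of $\pi$. We call its range $\mathcal V$ the *task subspace*, and set $r=\dim\mathcal V$. Least squares on $\mathbb EW+\mathcal V$, which is the hand-designed embedding, has $R=r$. Thus $R$ counts effective parameters.

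## 3 Affine Adaptation and Border Rank

We call a learner *affine* if it solves (1) with $\mu$ replaced by its first-order expansion at $\phi$. The expansion is exact whenever all unfrozen weights lie in one layer. Let $R_N^{\rm aff}(\pi)$ be the infimum of the risk over affine learners, taken over all depths, widths, module partitions, means and variances.

The *border rank* $\underline r$ of $\mathcal V$ is the least $m$ such that a basis of $\mathcal V$ can be approximated arbitrarily well inside spans of $m$ rank-one matrices. Equivalently, it is the real border rank of the $r\times k\times d$ tensor formed by the basis.

**Theorem 1.** *For every $\pi$ and $N$,*

$$
\underline r-O(N^{-1/4})\ \le\ R_N^{\rm aff}(\pi)\ \le\ \underline r ,
$$

*where the implied constant depends only on $\pi$. Moreover, for the gain tasks $W=wI_d$ with $w\sim\mathcal N(0,1)$, and for every $N\ge1$,*

$$
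R_N^{\rm aff}(\pi)\ge\min\{d/2,\ \sqrt{Nd}/54\}.
$$

The proof is in Appendix A. A learner may adapt any number of weights, each by a small amount, so counting unfrozen weights gives no lower bound. Instead, we round the variances to a random subset of weights. Its expected size is at most about $R$, and its rank-one directions nearly span $\mathcal V$.

As an example, take $W=I_n\otimes B$, where $B\in\mathbb R^{n\times n}$ has nondegenerate covariance. These tasks apply one unknown matrix at $n$ positions, and their tensor is that of matrix multiplication. Its border rank is $n^{\omega+o(1)}$ [13, Chapter 15]. It equals $7$ for $n=2$ by Strassen's algorithm and [14], and is always at least $2n^2-n$ [15].

## 4 Exact Adaptation Is Universal

### 4.1 Arbitrary penalties on all but one entry

Let $E$ be the matrix with a one in position $(1,1)$ and zeros elsewhere. Write $W=s(W)E+W^\perp$ with $s(W)=W_{11}$, and let $\mathbb M^\perp$ be the space of matrices with $s=0$. Any other rank-one direction could be used, by rotating the first and last layers.

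A *penalty* is a function $\Omega:\mathbb M^\perp\to[0,\infty]$ that has compact sublevel sets and is finite somewhere. It need not be convex or continuous. A loss $\ell$ is *admissible* if it is continuous and nonnegative and, for some constant $C_\ell$,

$$
|s(W)|\le C_\ell\big(1+\ell(W)+\|W^\perp\|\big)\quad\text{for all }W. \tag{2}
$$

This only asks the data to control the one unpenalized entry. The squared regression loss satisfies (2) as soon as one input has a nonzero first coordinate. The softmax cross-entropy satisfies it if class 1 and some other class each have an example with a positive first coordinate.

**Theorem 2.** *For every penalty $\Omega$ there is a sequence of networks and priors, each with a single variance shared by all weights, with the following property. For every admissible loss $\ell$, any sequence of adapted matrices is bounded, and each of its limit points minimizes*

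$$
\ell(W)+\Omega(W^\perp).
$$

In particular, $\Omega$ may be infinite outside a subspace. In the limit, this imposes any prescribed linear ties among the entries of $W^\perp$.

Let $R_N^{\rm MAP}(\pi)$ be the infimum of the risk over learners that solve (1) exactly, and let $\pi^\perp$ be the law of $W^\perp$.

**Corollary 1.** *For every $\pi$ and $N$,*

$$
R_N^{\rm MAP}(\pi)\le R_N^*(\pi^\perp)+1\le r+1 .
$$

*If $\pi$ is Gaussian, or if $W_{11}$ is independent of $W^\perp$, then*

$$
R_N^*(\pi)\le R_N^{\rm MAP}(\pi)\le R_N^*(\pi)+1 .
$$

Both results are proved in Appendix C. Table 1 compares them with Theorem 1.

| Tasks | Hand-designed embedding | Affine shrinkage ($N\to\infty$) | Exact shrinkage |
|---|---|---|---|
| $wI_d$ | $1$ | $d$ | $\le2$ |
| $I_2\otimes B$ | $4$ | $7$ | $\le5$ |
| $I_n\otimes B$ | $n^2$ | $n^{\omega+o(1)}$ | $\le n^2+1$ |
| Generic $\mathcal V$ with $r=k=d$ | $d$ | $\ge d^3/(3d-2)$ | $\le d+1$ |

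*Table 1: Risk in effective parameters. The last row uses the standard dimension count for tensors of bounded border rank.*

### 4.2 Storing a codebook in the prior mean

Theorem 2 rests on the following finite statement, proved in Appendix B.

**Proposition 1.** *Let $V_1,\dots,V_J\in\mathbb M^\perp$, let $\omega_1,\dots,\omega_J\ge0$, and let $\varepsilon\in(0,1]$. There are a network, a prior with a single variance, and a constant $c_0$ such that $\Delta=c-c_0$ has the following properties.*

*(a) For every $j$ and every $|s|\le1/\varepsilon$, some $\theta$ satisfies $\|\mu(\theta)-V_j-sE\|\le\varepsilon$ and $\Delta(\theta)\le\omega_j+\varepsilon$.*

*(b) Every $\theta$ with $\Delta(\theta)\le1/\varepsilon$ satisfies*

$$
\min_j\Big\{\omega_j+\frac{\|\mu(\theta)^\perp-V_j\|}{\varepsilon}\Big\}\le\Delta(\theta)+\varepsilon|s(\mu(\theta))|+\varepsilon .
$$

The network has one branch for each codeword $V_j$. At the prior mean, every codeword is cancelled by a group of open rank-one gates, and the entry $s$ is hugely negative. Fitting the data requires raising $s$, and the cheapest way to do so is to turn on the amplifier of exactly one branch.

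That amplifier also feeds the gates of its branch, whose output lowers $s$. It therefore pays to close all of these gates, which uncovers $V_j$. The gates have independent priors, but they move together because they are all pushed by the same error.

### 4.3 Discussion

**The exceptional direction cannot be dropped.** No continuous architecture can express the penalty that vanishes on $\{0,E\}$ and is infinite elsewhere. To see this, let $\theta$ and $\theta'$ be adapted to the losses $(s-\frac13)^2$ and $(s-\frac23)^2$. A good approximation would require $s(\mu(\theta))<\frac13<\frac23<s(\mu(\theta'))$. By symmetry, suppose $c(\theta)\ge c(\theta')$. Since $c$ is convex, the segment from $\theta$ to $\theta'$ contains a point with $s=\frac13$ and cost at most $c(\theta)$. This contradicts the optimality of $\theta$.

**The prior need not describe the tasks.** Let $k=d$, draw $\theta$ from any shrinkage prior, and expand $\mu(\theta)$ in monomials of the centered weights. The monomials are orthogonal. Each nonconstant one has a coefficient $Y$ of rank at most one, so $(\operatorname{tr}Y)^2\le\|Y\|^2$. Hence

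$$
\operatorname{Var}(\operatorname{tr}\mu(\theta))\le\mathbb E\|\mu(\theta)-\mathbb E\mu(\theta)\|^2 .
$$

The gain tasks violate this inequality by a factor of $d$. No hierarchical model of this form has their covariance, and yet its MAP estimate can come within one parameter of their Bayes risk. This supports the choice in [1] to fit the prior by the validation loss of the adapted network.

**Limitations.** Our networks are very large and badly scaled, and we give no bound on their size. Theorem 2 concerns global minimizers of a nonconvex objective. Theorem 1 does not cover layers that already share weights, such as convolutions. We also do not know whether the extra parameter in Corollary 1 is ever necessary for Gaussian tasks.

## 5 Conclusions

Whether shrinkage can replace a task embedding depends on how the adapted layers interact. With one adapted layer, or after linearization, its cost is exactly the border rank of the task subspace. With many jointly adapted layers, independent Gaussian priors can impose essentially any penalty, including weight tying, at the cost of one free parameter. Natural next questions are how much depth this requires and whether meta-training can find such solutions.

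## Broader Impact

This work is theoretical. It suggests caution in reading learned variances as a description of how tasks differ, since the same variance on every module is compatible with almost any induced regularizer.

# Appendix

Appendix A proves Theorem 1. Appendix B constructs the network of Proposition 1. Appendix C derives Theorem 2 and Corollary 1.

## A Analysis of Affine Adaptation

We first recall two determinantal identities. We write $y\otimes y$ for the operator $v\mapsto\langle y,v\rangle y$.

**Lemma 1.** *Let $y_1,\dots,y_P$ be vectors in a Euclidean space, and let $K=\sum_py_p\otimes y_p$. There is a random subset $\mathcal S$ of these vectors such that, for every $v$,*

$$
\mathbb E|\mathcal S|=\operatorname{tr}K(I+K)^{-1},\qquad \mathbb E\operatorname{dist}(v,\operatorname{span}\mathcal S)^2=\langle v,(I+K)^{-1}v\rangle .
$$

*Proof.* Let $\Gamma(\mathcal S)$ be the Gram determinant of $\mathcal S$, with $\Gamma(\emptyset)=1$. Expansion in principal minors gives $\det(I+tK)=\sum_{\mathcal S}t^{|\mathcal S|}\Gamma(\mathcal S)$. Choose $\mathcal S$ with probability $\Gamma(\mathcal S)/\det(I+K)$. Taking the logarithmic derivative at $t=1$ gives the first identity.

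Appending $v$ to the list of vectors gives

$$
\det(I+K+v\otimes v)-\det(I+K)=\sum_{\mathcal S}\Gamma(\mathcal S)\operatorname{dist}(v,\operatorname{span}\mathcal S)^2 .
$$

The left side equals $\det(I+K)\langle v,(I+K)^{-1}v\rangle$. ∎

*Proof of Theorem 1.* For a set $\mathcal S$ of matrices of rank at most one, define

$$
\delta(\mathcal S)=\mathbb E_{W}\operatorname{dist}(W-\mathbb EW,\operatorname{span}\mathcal S)^2 .
$$

This is a positively weighted sum of squared distances over an eigenbasis of $C$ in $\mathcal V$. Hence its infimum over $|\mathcal S|=\underline r$ is zero, while its infimum $\delta_*$ over $|\mathcal S|<\underline r$ is positive.

*Upper bound.* Take $\mathcal S=\{a_ib_i^\top\}_{i\le\underline r}$. The map $\mathbb EW+\sum_i\theta_ia_ib_i^\top$ is a three-layer network. Its first layer computes $x$ and the $b_i^\top x$, its second scales $b_i^\top x$ by $\theta_i$, and its third forms the output. Freeze all weights except the $\theta_i$, and let their variance tend to infinity. The risk tends to that of least squares, which is at most $\underline r+N\delta(\mathcal S)$. Now let $\delta(\mathcal S)\to0$.

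*Lower bound.* Consider any affine learner. For each weight $p$, with variance $\sigma_p^2$, the derivative $Y_p=\partial\mu/\partial\theta_p$ at $\phi$ has rank at most one. Set

$$
K=N\sum_p\sigma_p^2\,Y_p\otimes Y_p,\qquad Q=K(I+K)^{-1}.
$$

The ridge formula gives $\hat W=\mu(\phi)+Q(Z-\mu(\phi))$, and therefore

$$
R\ge\operatorname{tr}Q^2+N\operatorname{tr}C(I+K)^{-2}. \tag{3}
$$

Fix $\gamma\in(0,\frac13]$ and apply Lemma 1 to the vectors $\sqrt{\gamma N}\sigma_pY_p$. For an eigenvalue $\lambda$ of $K$, we have

$$
\frac{\gamma\lambda}{1+\gamma\lambda}\le\frac{\lambda}{3+\lambda}\le\Big(\frac{\lambda}{1+\lambda}\Big)^2\ \ \text{if }\lambda\ge1,\qquad
\frac{\gamma\lambda}{1+\gamma\lambda}\le\frac{2\gamma\lambda}{1+\lambda}\ \ \text{if }\lambda<1 .
$$

Summing over the $kd$ eigenvalues, and using Cauchy–Schwarz and (3), gives

$$
\mathbb E|\mathcal S|\le R+2\gamma\sqrt{kdR}. \tag{4}
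$$

Since $(I+\gamma K)^{-1}\preceq\gamma^{-1}(I+K)^{-1}$, the same two facts give

$$
\mathbb E\,\delta(\mathcal S)\le\gamma^{-1}\operatorname{tr}C(I+K)^{-1}\le\gamma^{-1}\sqrt{R\operatorname{tr}C/N}. \tag{5}
$$

By Markov's inequality, $\mathbb E|\mathcal S|\ge\underline r\,(1-\mathbb E\delta(\mathcal S)/\delta_*)$. We may assume $R\le\underline r$. Taking $\gamma=N^{-1/4}/3$ in (4) and (5) yields $R\ge\underline r-O(N^{-1/4})$.

*Gain tasks.* Here $k=d$ and $\operatorname{tr}C=d$. Every matrix in $\operatorname{span}\mathcal S$ has rank at most $|\mathcal S|$, so $\delta(\mathcal S)\ge d-|\mathcal S|$ by the Eckart–Young theorem. Adding (4) and (5) with $\gamma=(Nd)^{-1/4}/3$ gives

$$
d\le R+\tfrac{11}{3}\,d\sqrt R\,(Nd)^{-1/4}.
$$

If $R<d/2$, it follows that $R>(3/22)^2\sqrt{Nd}>\sqrt{Nd}/54$. ∎

## B Construction of the Codebook Network

### B.1 From circuits to networks

A *circuit* is a finite directed acyclic multigraph with $d$ input nodes and $k$ output nodes. Each non-input node sums, over its incoming edges, the gain of the edge times the value at its tail. A gain is a constant, a *linear gate* $\vartheta_p$, or an *exponential gate* $e^{\vartheta_p}$. Each parameter occurs on exactly one edge. The circuit computes a matrix $\mu^\circ(\vartheta)$ and has cost $c^\circ(\vartheta)=\sum_p\kappa_p\vartheta_p^2$, where the $\kappa_p>0$ are arbitrary.

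**Lemma 2.** *For every circuit and all $\bar c,\zeta>0$, there are a network and a prior with a single variance such that:*

1. *If $c^\circ(\vartheta)\le\bar c$, then some $\theta$ has $c(\theta)\le c^\circ(\vartheta)$ and $\|\mu(\theta)-\mu^\circ(\vartheta)\|\le\zeta$.*
2. *If $c(\theta)\le\bar c$, then some $\vartheta$ has $c^\circ(\vartheta)\le c(\theta)$ and $\|\mu(\theta)-\mu^\circ(\vartheta)\|\le\zeta$.*

*Proof.* We make two replacements, each of which has both properties with arbitrarily small error.

*Removing exponential gates.* Replace a gate $e^\vartheta$ of cost $\kappa\vartheta^2$ by $m$ stages in series. Each stage is a unit edge in parallel with a linear gate $\xi_i$ of cost $m\kappa\xi_i^2$. Given $\vartheta$, take $\xi_i=\vartheta/m$, which preserves the cost. Given $\xi$, take $\vartheta=\sum_i\xi_i$, which does not increase the cost, by Cauchy–Schwarz.

In both cases $\sum_i\xi_i^2\le\bar c/(m\kappa)$, so $\prod_i(1+\xi_i)=e^{\vartheta+O(1/m)}$. The computed matrix is a fixed polynomial in the gains of the original edges, and these gains are bounded. The error therefore tends to zero uniformly as $m\to\infty$.

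*Passing to dense layers.* By inserting constant edges, we may assume that every linear gate has cost $\vartheta^2/2$. Use one coordinate per node, and process the edges in topological order of their heads. This writes $\mu^\circ$ as a product of constant matrices and factors $I+\vartheta E_{ij}$, one for each gate, where $E_{ij}$ is a matrix unit and $i\ne j$.

Give every weight variance $\sigma^2$, with $\sigma<1$. Each constant matrix becomes the mean of one layer. Each gate becomes a product of three layers with means $D^{-1}$, $I$ and $D$. Here $D$ is diagonal, with $D_{ii}=\sigma^{1/2}$, $D_{jj}=\sigma^{-1/2}$ and all other diagonal entries equal to one.

Write each layer as its mean plus $\sigma U$, at cost $\|U\|^2/2$. For bounded $U,U',U''$, the three layers of a gate multiply to

$$
(I+\sigma U''D)\,(I+\sigma D^{-1}UD)\,(I+\sigma D^{-1}U')=I+U_{ij}E_{ij}+O(\sigma^{1/2}).
$$

Given $\theta$, take $\vartheta=U_{ij}$. This does not increase the cost, and the total error is $O(\sigma^{1/2})$. Given $\vartheta$, take $U=\vartheta E_{ij}$ and leave all other layers at their means. This preserves both the cost and the matrix. It remains to choose $\sigma$ small. ∎

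### B.2 The circuit

Fix the data of Proposition 1, and set

$$
n=2\min(k,d),\qquad M=3\max\{1,\|V_1\|,\dots,\|V_J\|\}^2,\qquad \eta=\frac{\varepsilon}{4nJ}.
$$

For a large number $\tau$, define

$$
g=\tau^{-2},\quad \alpha_{\rm off}=\frac{M}{\varepsilon g},\quad \alpha_{\rm on}=\alpha_{\rm off}-1+e^{\tau/2},\quad w_{\rm off}=g\alpha_{\rm off}^2,\quad w_{\rm on}=g\alpha_{\rm on}^2,\quad \kappa=\frac{w_{\rm off}^2}{\eta}.
$$

The number $\alpha_{\rm on}$ grows exponentially in $\tau$, while $\alpha_{\rm off}$, $\kappa$ and $\log w_{\rm on}$ grow polynomially. We can therefore fix $\tau$ so that

$$
\alpha_{\rm off}\ge2,\qquad g\le\frac{\varepsilon^2}{2},\qquad g\Big(3+\frac\tau2\Big)<\varepsilon,\qquad \frac{\alpha_{\rm off}}{\alpha_{\rm on}}\big(1+\kappa\log^2w_{\rm on}\big)\le\eta. \tag{6}
$$

One further parameter, $\Lambda$, will be taken large at the end.

**Splitting the codewords.** Let $\mathbf e$ and $\mathbf f$ be the first coordinate vectors, so that $E=\mathbf e\mathbf f^\top$. Write $V_j=p\mathbf f^\top+\mathbf eq^\top+V'$, where $p\perp\mathbf e$, $q\perp\mathbf f$, and $V'$ has zero first row and column. A singular value decomposition gives $V'=2\sum ab^\top$ with $\min(k,d)-1$ terms, possibly zero, in which $a\perp\mathbf e$, $b\perp\mathbf f$ and $\|a\|=\|b\|$.

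List both $(a,b)$ and $(-a,-b)$ for each term, followed by $(p/\alpha_{\rm off},0)$ and $(0,q/\alpha_{\rm off})$. This gives $n$ pairs $(a_{ji},b_{ji})$, whose vectors have norm at most $\max\{1,\|V_j\|\}$. Define

$$
H_{ji}(\alpha,\beta)=a_{ji}b_{ji}^\top+\alpha\,a_{ji}\mathbf f^\top+\beta\,\mathbf eb_{ji}^\top\in\mathbb M^\perp .
$$

Then

$$
\sum_{i=1}^nH_{ji}(\alpha_{\rm off},\alpha_{\rm off})=V_j,\qquad \|H_{ji}(\alpha,\beta)\|\le M\max(\alpha,\beta)\quad\text{for }\alpha,\beta\ge1. \tag{7}
$$

**Parameters, output and cost.** Branch $j$ has linear gates $z_j,z_j'$ and exponential gates with parameters $u_j,v_j,t_{j1},\dots,t_{jn}$. Put

$$
\alpha_j=\alpha_{\rm off}-1+e^{u_j},\qquad \beta_j=\alpha_{\rm off}-1+e^{v_j},\qquad h_j=\frac{e^{u_j}-1}{e^{\tau/2}-1},
$$

$$
A=\sum_jz_jz_j'e^{u_j+v_j-\tau},\qquad F=\sum_j\Big(\frac{z_j^2+z_j'^2}{2}+u_j^2+v_j^2\Big).
$$

The cost is $c^\circ=\Lambda F+\kappa\sum_{j,i}t_{ji}^2$, and the computed matrix is

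$$
\mu^\circ=\sum_jV_j-\sum_{j,i}e^{t_{ji}}(a_{ji}+\beta_j\mathbf e)(b_{ji}+\alpha_j\mathbf f)^\top+\frac1g\Big(\Lambda(A-\tau)-\sum_j\omega_jh_j\Big)E. \tag{8}
$$

Although $u_j$ and $v_j$ appear several times in (8), each needs only one edge. On input $x$, compute the scalar nodes

$$
P_j=e^{u_j}x_1,\qquad T_{ji}=e^{t_{ji}}\big(b_{ji}^\top x+(\alpha_{\rm off}-1)x_1+P_j\big),\qquad O_j=e^{v_j}\Big(\frac{\Lambda e^{-\tau}}{g}z_j'z_jP_j-\sum_iT_{ji}\Big).
$$

Every gate is used once, and the output is a fixed linear combination of nodes:

$$
\mu^\circ x=\Big(\sum_jV_j-\frac{\Lambda\tau}{g}E\Big)x-\sum_{j,i}\big(a_{ji}+(\alpha_{\rm off}-1)\mathbf e\big)T_{ji}+\mathbf e\sum_j\Big(O_j-\frac{\omega_j(P_j-x_1)}{g(e^{\tau/2}-1)}\Big).
$$

Write $s=s(\mu^\circ)$, $X=(\mu^\circ)^\perp$ and $S=\sum_{j,i}e^{t_{ji}}\alpha_j\beta_j\ge0$. The two components of (8) are

$$
\Lambda(A-\tau)=g(s+S)+\sum_j\omega_jh_j, \tag{9}
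$$

$$
X=\sum_jV_j-\sum_{j,i}e^{t_{ji}}H_{ji}(\alpha_j,\beta_j). \tag{10}
$$

### B.3 The amplifiers select one branch

We say that the circuit is in *state $j$* if $u_j=v_j=\tau/2$ and $u_l=v_l=0$ for $l\ne j$. In this state, $\alpha_j=\beta_j=\alpha_{\rm on}$ and $h_j=1$, while $\alpha_l=\beta_l=\alpha_{\rm off}$ and $h_l=0$ for $l\ne j$. Let $F_*=\tau+\tau^2/2$.

**Lemma 3.** *There is a smooth, strictly increasing function $\Phi$ on $[0,\infty)$, with $\Phi(\tau)=F_*$ and $\Phi'(\tau)=1$, such that*

$$
F\ge\Phi(A_+)\ge F_*-(1+\tau/2)(\tau-A)_+ .
$$

*If $A=\tau$ and $F=F_*$, then the circuit is in state $j$ for some $j$.*

*Proof.* Define $\Phi(a)=\min_y\{ae^{\tau-y}+y^2/2\}$. The unique minimizer solves $a=ye^{y-\tau}$, and then $\Phi(a)=y+y^2/2$ and $\Phi'(a)=e^{\tau-y}$. At $a=\tau$, the minimizer is $y=\tau$. The function $\Phi$ is concave with $\Phi(0)=0$, so on $[0,\tau]$ it lies above its chord, whose slope is $1+\tau/2$. Together with monotonicity, this gives the second inequality.

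Let $j$ maximize $u_j+v_j$, and call the maximum $y$. Then $A_+\le e^{y-\tau}\sum_l(z_l^2+z_l'^2)/2$, and so

$$
F\ge A_+e^{\tau-y}+\frac{y^2}2+\frac{(u_j-v_j)^2}{2}+\sum_{l\ne j}(u_l^2+v_l^2)\ge\Phi(A_+).
$$

Equality at $A=\tau$ forces $y=\tau$, $u_j=v_j$, and $u_l=v_l=0$ for $l\ne j$. ∎

### B.4 The gates uncover its codeword

Let $\nu(w)=\min_t\{\kappa t^2+we^t\}$. The excess cost of the gates in state $j$ is

$$
G_j=\sum_i\big(\kappa t_{ji}^2+w_{\rm on}e^{t_{ji}}-\nu(w_{\rm on})\big)+\sum_{l\ne j}\sum_i\big(\kappa t_{li}^2+w_{\rm off}e^{t_{li}}-\nu(w_{\rm off})\big).
$$

**Lemma 4.** *In state $j$, we have $\|X-V_j\|/\varepsilon\le G_j+\varepsilon/4$.*

*Proof.* Put $\rho=\alpha_{\rm off}/\alpha_{\rm on}<1$. By (7), (10) and the identity $M/\varepsilon=g\alpha_{\rm off}$,

$$
\frac{\|X-V_j\|}{\varepsilon}\le\sum_i\rho\,w_{\rm on}e^{t_{ji}}+\sum_{l\ne j}\sum_iw_{\rm off}|e^{t_{li}}-1| .
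$$

It suffices to show that each of these $nJ$ terms exceeds the corresponding term of $G_j$ by at most $\eta$.

For a gate in branch $j$,

$$
\kappa t^2+w_{\rm on}e^t-\rho\,w_{\rm on}e^t\ge(1-\rho)\,\nu(w_{\rm on})\ge\nu(w_{\rm on})-\eta .
$$

The last step uses (6) and the bound $\nu(w)\le1+\kappa\log^2w$, obtained at $t=-\log w$.

For any other gate, $e^t-|e^t-1|\ge1-2|t|$, and so

$$
\kappa t^2+w_{\rm off}e^t-w_{\rm off}|e^t-1|\ge w_{\rm off}-\frac{w_{\rm off}^2}{\kappa}\ge\nu(w_{\rm off})-\eta .
$$

The last step uses $\nu(w)\le w$ and the definition of $\kappa$. ∎

### B.5 Proof of Proposition 1

Set $c_0=\Lambda F_*+n\,\nu(w_{\rm on})+n(J-1)\,\nu(w_{\rm off})$ and $\Delta^\circ=c^\circ-c_0$. We prove slightly stronger forms of (a) and (b) for the circuit when $\Lambda$ is large, and then apply Lemma 2.

*Part (a).* Put the circuit in state $j$, and choose the $t_{li}$ so that $G_j=0$. Given $|s|\le1/\varepsilon$, define $A$ by (9). It is positive for large $\Lambda$, uniformly in $j$ and $s$. Take $z_j=z_j'=\sqrt A$, and set the other linear gates to zero.

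Then $s(\mu^\circ)=s$ and $F-F_*=A-\tau$. By (9) and (6),

$$
\Delta^\circ=gs+\omega_j\le\omega_j+\varepsilon/2 .
$$

Lemma 4 gives $\|X-V_j\|\le\varepsilon^2/4$.

*Part (b).* We claim that for all large $\Lambda$, the circuit satisfies (b) with the final $\varepsilon$ replaced by $\varepsilon/2$. If not, then along a sequence $\Lambda\to\infty$ there are parameters with $\Delta^\circ\le1/\varepsilon$ and

$$
\Delta^\circ+\varepsilon|s|+\frac\varepsilon2<\omega_j+\frac{\|X-V_j\|}{\varepsilon}\quad\text{for every }j. \tag{11}
$$

Below, implied constants may depend on everything fixed in Appendix B.2, but not on $\Lambda$.

We first show that $s$ is bounded. The bound on $\Delta^\circ$ gives $\Lambda(F-F_*)\le O(1)$. Hence all $u_j,v_j,z_j,z_j'$ and $h_j$ are bounded, and Lemma 3 gives $\Lambda(A-\tau)\le O(1)$. Since $S\ge0$, equation (9) implies

$$
S\le|s|+O(1),\qquad \Lambda(\tau-A)\le g|s|+O(1).
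$$

The second bound and Lemma 3 give

$$
\Delta^\circ\ge-g(1+\tau/2)|s|-O(1).
$$

We always have $\alpha_j,\beta_j\ge\alpha_{\rm off}/2\ge1$. The first bound, together with (7) and (10), therefore gives

$$
\frac{\|X\|}{\varepsilon}\le\frac{2MS}{\varepsilon\alpha_{\rm off}}+O(1)\le2g|s|+O(1).
$$

Substituting the last two displays into (11) yields $\big(\varepsilon-g(3+\tau/2)\big)|s|\le O(1)$. By (6), $s$ is bounded, and hence so is $S$.

Now (9) gives $A-\tau=O(1/\Lambda)$. Since $\Phi$ is smooth with $\Phi'(\tau)=1$,

$$
\Lambda(F-F_*)\ge\Lambda(A-\tau)-o(1). \tag{12}
$$

Thus $\Lambda(F-F_*)$ is bounded on both sides. It follows that $F\to F_*$ and that the $t_{ji}$ are bounded. Pass to a subsequence along which $s$ and all parameters converge. The quantities $A,F,S,X$ and $h_j$ are continuous functions of the parameters that do not involve $\Lambda$, so they converge as well.

By Lemma 3, the limit is in some state $j$. Combining (12) with (9), and evaluating at the limit, gives

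$$
\liminf\Delta^\circ\ge gs+\omega_j+G_j .
$$

Then (11) and Lemma 4 imply $gs+\varepsilon|s|+\varepsilon/2\le\varepsilon/4$. This is impossible because $g\le\varepsilon$, which proves the claim.

*Passing to a network.* Fix a sufficiently large $\Lambda$. Apply Lemma 2 with $\zeta=\varepsilon^2/4$ and $\bar c=c_0+1/\varepsilon+\max_j\omega_j$. Its first property gives (a). Its second gives (b), since replacing $\mu^\circ$ by $\mu$ changes the two sides by at most $\zeta/\varepsilon+\varepsilon\zeta\le\varepsilon/2$ in total. ∎

## C From Codebooks to Penalties and Risks

### C.1 Proof of Theorem 2

Choose a sequence $(V_j,\omega_j)_{j\ge1}$, with repetitions allowed, that is dense in $\{(V,\Omega(V)):\Omega(V)<\infty\}$. Let the $J$-th network be given by Proposition 1 for the first $J$ pairs, with

$$
\varepsilon_J=\frac{1}{J\,(1+\max_{j\le J}\|V_j\|)} .
$$

Fix an admissible loss $\ell$, and let $m_*=\inf_W\{\ell(W)+\Omega(W^\perp)\}$. A minimizer in (1) exists, because the objective is continuous and coercive. Let $W_J$ be an adapted matrix, and let $\Delta_J$ be the value of $\Delta$ at the corresponding minimizer.

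By part (a) and the continuity of $\ell$,

$$
\limsup_J\,\big(\ell(W_J)+\Delta_J\big)\le\inf_{j,s}\{\ell(V_j+sE)+\omega_j\}=m_* .
$$

Since $\ell\ge0$, we have $\Delta_J\le1/\varepsilon_J$ for large $J$, so part (b) applies. Let $j=j(J)$ attain the minimum in (b), and put $D_J=\|W_J^\perp-V_j\|$. Using (2), we obtain

$$
\ell(W_J)+\Omega(V_j)+\frac{D_J}{\varepsilon_J}\le m_*+o(1)+\varepsilon_JC_\ell\big(1+\ell(W_J)+\|V_j\|+D_J\big).
$$

Because $\varepsilon_J(1+\|V_j\|)\to0$, this rearranges to

$$
(1-o(1))\Big(\ell(W_J)+\frac{D_J}{\varepsilon_J}\Big)+\Omega(V_j)\le m_*+o(1). \tag{13}
$$

Hence $D_J\to0$, and both $\ell(W_J)$ and $\Omega(V_{j(J)})$ are bounded. The sublevel sets of $\Omega$ are compact, so $W_J^\perp$ is bounded. By (2), $W_J$ is bounded too.

If $W_J\to W$ along a subsequence, then $V_{j(J)}\to W^\perp$ along it. The lower semicontinuity of $\Omega$ and (13) give $\ell(W)+\Omega(W^\perp)\le m_*$. ∎

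### C.2 Proof of Corollary 1

We use the penalty of Gribonval [12], written as a convex conjugate. For $Y,V\in\mathbb M^\perp$, define

$$
\psi(Y)=\log\mathbb E\exp\Big(N\langle Y,W^\perp\rangle-\frac N2\|W^\perp\|^2\Big),\qquad \Omega(V)=\psi^*(NV)-\frac N2\|V\|^2 .
$$

The function $\psi$ is finite, smooth and convex, with $\nabla\psi(Y)=N\,\mathbb E[W^\perp\mid Z^\perp=Y]$. Hence $\Omega$ is lower semicontinuous and finite somewhere. Taking $Y=V$ in the supremum that defines $\psi^*$ gives

$$
\Omega(V)\ge-\log\mathbb E\exp\Big(-\frac N2\|V-W^\perp\|^2\Big).
$$

The right side is nonnegative and tends to infinity with $\|V\|$. Thus $\Omega$ is a penalty.

For the Gaussian training loss, the limiting objective at $V+sE$ is

$$
\frac N2(Z_{11}-s)^2+\psi^*(NV)-N\langle Z^\perp,V\rangle+\frac N2\|Z^\perp\|^2 .
$$

By the Fenchel–Young inequality, its unique minimizer is $W_\infty=Z_{11}E+\mathbb E[W^\perp\mid Z^\perp]$. This estimator has risk $1+R_N^*(\pi^\perp)$. By Theorem 2, $W_J\to W_\infty$ for every $Z$.

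To pass to expectations, note that part (b) of Proposition 1 implies $\Delta(\theta)\ge-1-\|\mu(\theta)\|$ for all $\theta$. Comparing the minimizer with the point given by part (a) for $j=1$ and $s=0$ yields

$$
\frac N2\|Z-W_J\|^2\le\frac N2\big(\|Z\|+\|V_1\|+1\big)^2+\omega_1+2+\|W_J\| .
$$

Hence $\|W_J\|=O(1+\|Z\|)$ uniformly in $J$. Dominated convergence now gives $R_N^{\rm MAP}(\pi)\le1+R_N^*(\pi^\perp)$.

The law $\pi^\perp$ is supported on an affine space of dimension at most $r$, so least squares gives $R_N^*(\pi^\perp)\le r$.

It remains to check that $R_N^*(\pi^\perp)\le R_N^*(\pi)$ in the two stated cases. If $W_{11}$ is independent of $W^\perp$, the Bayes risk is the sum of the risks of the two parts. If $\pi$ is Gaussian, then $R_N^*(\pi)=\sum_iN\lambda_i/(1+N\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $C$. The covariance of $\pi^\perp$ is the compression of $C$ to $\mathbb M^\perp$, so the inequality follows from Cauchy's interlacing theorem. ∎
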